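# TRACKING BY INTERPOLATION: A SHORT PROOF OF THE FORWARD-KL BOUND FOR SLOWLY ANNEALED JUMP PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Markov jump process can follow a moving target if the target moves slowly enough. A recent theorem quantifies this in forward KL divergence, using modified log-Sobolev constants and an exponential transport action. Its proof compensates for the missing chain rule on a graph by a sequence of estimates involving the logarithmic mean. In this work, we replace that sequence by an identity. Once the relative density is interpolated linearly along the edges, entropy dissipation, target motion and transport energy are exactly the three terms of one square. Discarding the square yields the theorem with its original hypotheses and constants. We also give short, self-contained proofs of the accompanying guarantees for mean-field Ising and Potts models, with smaller constants.

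## 1 INTRODUCTION

Annealing samples a difficult distribution by running a Markov process whose equilibrium moves gradually toward it. The resulting error reflects a competition between the relaxation of the process and the motion of its equilibrium. For Langevin dynamics, Guo et al. (2025) bound this error by the action of the target path. Nitanda et al. (2026) differentiate the marginal KL divergence and use an exponential action, which also captures the decay of initialization error.

Both approaches have counterparts on finite spaces. He et al. (2026) prove a reverse-KL bound in terms of a discrete quadratic action. Anonymous (2026, Theorem 1), hereafter SAJP, proves the forward-KL tracking theorem studied here, and gives the only earlier proof of it that we know. In continuous space, the central step of such a proof amounts to $\int |T\nabla\log f+v|^2f\,d\pi\ge0$, where $f$ is the relative density and $v$ is the velocity of the target. On a graph, SAJP instead factors differences through the logarithmic mean, applies Cauchy–Schwarz, passes to the arithmetic mean, and applies Young's inequality. This raises a question: *Does the single square of the continuous argument already suffice on a graph?* It does, if each edge is treated as a line segment. We make two contributions.

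1. We prove the tracking theorem at full strength from an exact entropy identity (Theorem 1). The complete argument is in Appendices A and B.
2. Separately, we prove the Ising and Potts guarantees of SAJP without constructing, lifting or rerouting a flux (Theorems 2 and 3).

## 2 PRELIMINARIES

We adopt the setting of SAJP. Let $(\Omega,E)$ be a finite connected graph with at least two vertices, the one-vertex case being trivial. Let $(\pi_s)_{s\in[0,1]}$ be a $C^1$ path of strictly positive probability distributions on $\Omega$. The generator
$$L_sh(x)=\sum_y p_s(x,y)\big(h(y)-h(x)\big)$$
has rates that depend continuously on $s$ and are positive exactly on edges. It is reversible, meaning that the capacities $c_s(x,y):=\pi_s(x)p_s(x,y)$ are symmetric. For $T>0$ and an arbitrary initial law $\rho_0$, the annealed law solves $\partial_t\rho_t=L^*_{t/T}\rho_t$ on $[0,T]$.

The Dirichlet form and the entropy dissipation are
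$$\mathcal E_s(g,h):=\sum_{\{x,y\}\in E}c_s(x,y)\big(g(y)-g(x)\big)\big(h(y)-h(x)\big),\qquad \mathcal I_s(\rho\|\pi_s):=\mathcal E_s\Big(\frac{\rho}{\pi_s},\log\frac{\rho}{\pi_s}\Big).$$

**Assumption 1 (Modified log-Sobolev inequality; see Bobkov & Tetali, 2006).** *A measurable function $s\mapsto\lambda_s\ge0$ satisfies $\mathcal I_s(\rho\|\pi_s)\ge2\lambda_s\mathrm{KL}(\rho\|\pi_s)$ for all $s$ and all positive distributions $\rho$.*

An admissible flux is a measurable family of antisymmetric functions $J_s(x,y)$, supported on edges, such that for almost every $s$,
$$\partial_s\pi_s(x)+\sum_yJ_s(x,y)=0,\qquad x\in\Omega.\tag{1}$$
The set of admissible fluxes is denoted by $\mathcal J(\pi)$. The local transport energy is
$$G_s[J_s](x):=\frac1{2\pi_s(x)}\sum_{y:\{x,y\}\in E}\frac{J_s(x,y)^2}{c_s(x,y)}.\tag{2}$$

**Definition 1 (Discrete α-action; SAJP).** *For $\alpha>0$, put*
$$\mathfrak E_{\alpha,s}(J_s):=\frac1\alpha\log\mathbb E_{\pi_s}e^{\alpha G_s[J_s]},\qquad \mathcal A_\alpha(\pi,J):=\int_0^1\mathfrak E_{\alpha,s}(J_s)\,ds,\qquad \mathcal A_\alpha(\pi):=\inf_{J\in\mathcal J(\pi)}\mathcal A_\alpha(\pi,J).$$

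## 3 TRACKING BY INTERPOLATION

Section 3.1 states the tracking theorem and the identity behind its proof. Section 3.2 turns to the two mean-field models.

### 3.1 Continuous-time convergence guarantees

**Theorem 1 (Forward-KL tracking; SAJP, Theorem 1).** *Let Assumption 1 hold, let $T,\alpha>0$, and let $J\in\mathcal J(\pi)$ have finite α-action. Set*
$$w(s):=\exp\Big(-T\int_s^1\lambda_u\,du+\frac{1-s}{2\alpha T}\Big).$$
*Then*
$$\mathrm{KL}(\rho_T\|\pi_1)\le w(0)\,\mathrm{KL}(\rho_0\|\pi_0)+\frac1{2T}\int_0^1w(s)\,\mathfrak E_{\alpha,s}(J_s)\,ds,\tag{3}$$
*and consequently*
$$\mathrm{KL}(\rho_T\|\pi_1)\le w(0)\,\mathrm{KL}(\rho_0\|\pi_0)+\frac{e^{1/(2\alpha T)}}{2T}\mathcal A_\alpha(\pi).\tag{4}$$

To prove this, replace each edge by a unit segment, and let $m$ be length measure weighted by capacity. Extend $f=\rho_{Ts}/\pi_s$ linearly along each segment, and give the segment the constant velocity $v=J_s/c_s$. Appendix B shows that
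$$2T\frac{d}{ds}\mathrm{KL}(\rho_{Ts}\|\pi_s)=\mathbb E_{\rho_{Ts}}G_s[J_s]-T^2\,\mathcal I_s(\rho_{Ts}\|\pi_s)-\int\big(T\nabla\log f+v\big)^2f\,dm.\tag{5}$$
The α-action controls the first term on the right, Assumption 1 controls the second, and the third can be dropped. The interpolation introduces no error because a linear function has constant slope and its mean is the average of its endpoint values.

**Remark 1 (Comparison with SAJP, Appendix B).** *Both proofs follow the outline of Nitanda et al. (2026): differentiate the entropy, control the target motion, use a log-Sobolev inequality and a change of measure, and integrate. The work specific to graphs lies in the second step. There SAJP uses three successive inequalities. Two of them, Cauchy–Schwarz and Young, can be merged, but the comparison of the logarithmic and arithmetic means then remains as a separate input. Identity (5) needs none of the three, and its last term is exactly their combined loss. In fact, the nonnegativity of our square on a single edge, for all $v$, proves the inequality between the means.*

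**Remark 2 (Relation to earlier uses of interpolation).** *A graph with its edges filled in is the classical cable system (Varopoulos, 1985). The reciprocal of the logarithmic mean has the well-known representation $\int_0^1((1-r)a+rb)^{-1}dr$ (see Carlson, 1972). Mangesius et al. (2015) already read this formula as interpolation of a density across an edge in the discrete Fisher information. Our observation is that the same interpolation also represents the target motion and the energy (2) exactly. Related bounds on currents by dissipation appear in stochastic thermodynamics (Shiraishi et al., 2016). The derivation in Shiraishi (2023, Eqs. (8) and (31)) likewise goes through the inequality between the means.*

### 3.2 Application: Annealed Glauber Dynamics

Let $\Omega=\mathcal V^d$ for a finite alphabet $\mathcal V$. Let $\mu_b\propto e^{bS}$ and $\pi_s=\mu_{\beta_s}$, where $\beta_s=\beta_0+s(\beta-\beta_0)$. At rate one, the $k$-block heat-bath dynamics chooses a uniform set of $k$ sites and resamples it from its conditional law under the current target. Thus $T$ is the expected number of updates.

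**Theorem 2 (Mean-field Ising model).** *Let $\mathcal V=\{-1,+1\}$, $d\ge2$, $\beta>0$ and $S(x)=\frac1d\sum_{i<j}x_ix_j$. Take $k=1$, $\beta_0=0$ and $\rho_0$ uniform. Then*
$$\mathrm{KL}(\rho_T\|\mu_\beta)\le\frac{d^5\beta^2}{128\,T}.$$

**Theorem 3 (Mean-field Potts model).** *Let $\mathcal V=[q]$, $d\ge q\ge2$, $\beta\ge q/2$, $\varepsilon\in(0,1)$ and $S(x)=\frac1d\sum_{i,j}\mathbf 1_{\{x_i=x_j\}}$. Take $k=q-1$, $\beta_0=d\log q+\log(6/\varepsilon)$ and $\rho_0$ uniform on the monochromatic configurations. Then*
$$\mathrm{KL}(\rho_T\|\mu_\beta)\le\frac{\varepsilon}{6q}+\frac{d^{12q}(\beta-\beta_0)^2}{8T}.$$

**Remark 3 (Comparison with SAJP and He et al. (2026)).** *SAJP obtains the constant $1/4$ in Theorem 2, and its proof gives the exponent $22q$ in Theorem 3. It applies Theorem 1 to fluxes built from estimates of He et al. Appendices C and D instead combine the entropy derivative with a Poincaré inequality for symmetric functions. This follows the classical entropy approach to annealing (Del Moral & Miclo, 1999) and the path method (Holley & Stroock, 1988). The symmetry reductions and the use of nearly ascending paths for these models are due to He et al. We reprove the facts that we need.*

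## 4 CONCLUSION AND DISCUSSION

Linear interpolation makes the entropy balance of a reversible jump process an exact counterpart of the Langevin one, so the tracking theorem follows from the same square. Our results cover the three sampling theorems of SAJP. Its fine-tuning bounds concern different dynamics and are not treated here.

## A USEFUL FACTS

**Change of measure.** For distributions $\rho$ and $\pi>0$, a function $G$ and $\alpha>0$, we have the standard inequality
$$\mathbb E_\rho G\le\frac1\alpha\mathrm{KL}(\rho\|\pi)+\frac1\alpha\log\mathbb E_\pi e^{\alpha G}.\tag{6}$$
It is a rearrangement of $\mathrm{KL}(\rho\|\nu)\ge0$ for the distribution $\nu\propto\pi e^{\alpha G}$.

**Regularity.** The graph is connected and its edge rates are continuous and positive, so $\rho_t>0$ for $t>0$. Hence
$$H(s):=\mathrm{KL}(\rho_{Ts}\|\pi_s)$$
is continuous on $[0,1]$ and $C^1$ on $(0,1]$. Testing Assumption 1 with one fixed positive $\rho$ off the target path bounds $\lambda_s$ by a continuous function of $s$. Hence $w$ is Lipschitz.

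## B PROOF OF THEOREM 1

*Proof.* Fix $s\in(0,1]$ and abbreviate $\rho=\rho_{Ts}$, $f=\rho/\pi_s$ and $\mathcal I=\mathcal I_s(\rho\|\pi_s)$. Conservation of mass and symmetry of $c_s$ give
$$H'(s)=T\sum_x\rho(x)L_s\log f(x)-\sum_xf(x)\,\partial_s\pi_s(x)=-T\mathcal I-\sum_xf(x)\,\partial_s\pi_s(x).\tag{7}$$

**Interpolation.** Suppose that (1) holds at $s$. Orient the edges arbitrarily and replace each edge $(x,y)$ by a segment $0\le r\le1$. On this segment put
$$f=(1-r)f(x)+rf(y),\qquad v=\frac{J_s(x,y)}{c_s(x,y)},\qquad dm=c_s(x,y)\,dr,\qquad\nabla=\frac{d}{dr}.$$
Both $v$ and $\nabla f=f(y)-f(x)$ are constant on the segment. Integrating over all segments therefore gives
$$\begin{aligned}
\int\nabla f\,\nabla\log f\,dm&=\sum_{(x,y)}c_s(x,y)\big(f(y)-f(x)\big)\log\frac{f(y)}{f(x)}=\mathcal I,\\
\int v\,\nabla f\,dm&=\sum_{(x,y)}J_s(x,y)\big(f(y)-f(x)\big)=\sum_xf(x)\,\partial_s\pi_s(x),\\
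\int v^2f\,dm&=\sum_{(x,y)}\frac{J_s(x,y)^2}{c_s(x,y)}\cdot\frac{f(x)+f(y)}2=\mathbb E_\rho G_s[J_s].
\end{aligned}$$
In the last two lines we collected the coefficient of each $f(x)$ and used (1) and (2), respectively. By (7), the middle line equals $-H'-T\mathcal I$. Since $f\,\nabla\log f=\nabla f$, expanding the square yields
$$0\le\int(T\nabla\log f+v)^2f\,dm=T^2\mathcal I-2T\big(H'+T\mathcal I\big)+\mathbb E_\rho G_s[J_s].$$
The equality here is (5).

**Completion of the argument.** By (6) and Assumption 1, for almost every $s$,
$$2TH'\le\mathbb E_\rho G_s[J_s]-T^2\mathcal I\le\mathfrak E_{\alpha,s}(J_s)+\Big(\frac1\alpha-2T^2\lambda_s\Big)H.$$
Since $w'=\big(T\lambda_s-\frac1{2\alpha T}\big)w$ almost everywhere, this says that $(wH)'\le w\,\mathfrak E_{\alpha,s}(J_s)/(2T)$. Integrating over $[\delta,1]$ and letting $\delta\downarrow0$ proves (3). For (4), use $\mathfrak E_{\alpha,s}\ge0$ and $w\le e^{1/(2\alpha T)}$, and take the infimum over $J$. □

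## C PROOF OF THEOREM 2

### C.1 Main argument

**Symmetry reduction.** Let $\Gamma$ be the group generated by permutations of the sites and global permutations of the alphabet. In both models, $S$ and $\rho_0$ are $\Gamma$-invariant. Call two orbits *adjacent* if they contain configurations that differ in at most $k$ sites. Let $N$ be the number of orbits, and write $\operatorname{osc}(S)=\max S-\min S$.

**Lemma 1 (Tracking along nearly ascending paths).** *Let $S$ and $\rho_0$ be $\Gamma$-invariant and let $\kappa\ge1$. Suppose that for each $s$ there is a root orbit to which every orbit $A$ is joined by a path of adjacent orbits, all of $\pi_s$-mass at least $\pi_s(A)/\kappa$. Then*
$$\mathrm{KL}(\rho_T\|\pi_1)\le\mathrm{KL}(\rho_0\|\pi_0)+\kappa\binom dk\frac{(N-1)^2\operatorname{osc}(S)^2(\beta-\beta_0)^2}{8T}.$$

Section C.2 contains the proof.

**Completion of the argument.** The Ising orbits are indexed by $M=|\sum_ix_i|$, and consecutive orbits are adjacent. Thus $N-1\le d/2$. Since $S=(M^2-d)/(2d)$, we also have $\operatorname{osc}(S)\le d/2$.

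Under $\mu_b$, orbit $M$ has mass proportional to $a_M=\binom d{(d+M)/2}e^{bM^2/(2d)}$, with this weight halved when $M=0$. For $z=(M+1)/(d+1)$,
$$\log\frac{a_{M+2}}{a_M}=\frac{2b(d+1)}d\,z-\log\frac{1+z}{1-z}.$$
The right side is concave on $[0,1)$ and vanishes at $0$, so once negative it stays negative. Hence $(a_M)$ is unimodal, and it remains so if its first term is halved. Lemma 1 therefore applies with a mode as root and $\kappa=k=1$. As $\rho_0=\pi_0$, it gives
$$\mathrm{KL}(\rho_T\|\mu_\beta)\le\frac{d\,(d/2)^4\beta^2}{8T}=\frac{d^5\beta^2}{128\,T}.\qquad\square$$

### C.2 Proof of Lemma 1

**A Poincaré inequality for invariant functions.** Fix $s$ and a $\Gamma$-invariant function $g$. A *fibre* is a set of configurations obtained by fixing the spins outside some $k$ sites. Each block update acts as a conditional expectation. Writing $g_F=\mathbb E_{\pi_s}[g\mid F]$, we thus have
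$$\binom dk\mathcal E_s(g,g)=\sum_{\text{fibres }F}\ \sum_{x\in F}\pi_s(x)\big(g(x)-g_F\big)^2.\tag{8}$$

Let $O$ be the root and let $A\ne O$. Among the paths allowed by the hypothesis, choose a shortest one, $A=A_0,\dots,A_\ell=O$, so that $\ell\le N-1$. Choose a fibre $F_i$ meeting both $A_{i-1}$ and $A_i$. Its $\Gamma$-translates cover these two orbits, and $g$ has the same conditional mean $u_i$ on every translate.

For $i<j$, the fibre $F_j$ is not a translate of $F_i$. Otherwise $A_{i-1}$ would be adjacent to $A_j$, and the path could be shortened. Keeping only these translates in (8) and applying Cauchy–Schwarz gives
$$\binom dk\mathcal E_s(g,g)\ge\frac{\pi_s(A)}\kappa\sum_{i=1}^\ell\Big[\big(g(A_{i-1})-u_i\big)^2+\big(u_i-g(A_i)\big)^2\Big]\ge\frac{\pi_s(A)\big(g(A)-g(O)\big)^2}{2\kappa(N-1)}.$$
Summing over $A\ne O$, we obtain
$$\mathrm{Var}_{\pi_s}(g)\le K\,\mathcal E_s(g,g),\qquad K:=2\kappa\binom dk(N-1)^2.\tag{9}$$

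**The entropy derivative.** The generators commute with $\Gamma$, so $f=\rho_{Ts}/\pi_s$ is invariant. For $s>0$, put $g=\sqrt f$ and $V=\mathrm{Var}_{\pi_s}(g)=1-(\mathbb E_{\pi_s}g)^2$. Jensen's inequality on each segment of Appendix B recovers the standard comparison $\mathcal I\ge4\mathcal E_s(g,g)$ (Diaconis & Saloff-Coste, 1996). Together with (9),
$$\mathcal I=4\int\big(\nabla\sqrt f\big)^2dm\ge4\,\mathcal E_s(g,g)\ge\frac{4V}K.$$
Cauchy–Schwarz gives $\mathbb E_{\pi_s}|f-1|=\mathbb E_{\pi_s}\big[|g-1|(g+1)\big]\le2\sqrt V$. Since $\partial_s\pi_s=(\beta-\beta_0)(S-\mathbb E_{\pi_s}S)\pi_s$, it follows that
$$\Big|\sum_xf(x)\,\partial_s\pi_s(x)\Big|=|\beta-\beta_0|\,\big|\mathbb E_{\pi_s}[(f-1)S]\big|\le|\beta-\beta_0|\operatorname{osc}(S)\sqrt V.$$
Hence (7) yields
$$H'\le-\frac{4TV}K+|\beta-\beta_0|\operatorname{osc}(S)\sqrt V\le\frac{K\operatorname{osc}(S)^2(\beta-\beta_0)^2}{16T}.$$
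Integrating over $s$ proves the lemma. □

## D PROOF OF THEOREM 3

### D.1 Main argument

**Initialization error.** We repeat the short computation of SAJP. A monochromatic configuration has $S=d$. In any other configuration every site disagrees with some site, so $S\le d-1$. Since $\rho_0$ is $\pi_0$ conditioned on being monochromatic,
$$\mathrm{KL}(\rho_0\|\pi_0)\le\log\big(1+q^{d-1}e^{-\beta_0}\big)\le\frac\varepsilon{6q}.$$

**Lemma 2 (Potts paths).** *For $b\ge q/2$ and $k=q-1$, the measure $\mu_b$ satisfies the path condition of Lemma 1 with $\kappa=q!\,(ed)^{2q}$.*

**Completion of the argument.** Since $\beta_0\ge q\log2>q/2$, Lemma 2 applies at every $s$. For $d\ge q\ge2$,
$$\kappa\le d^{7q},\qquad\binom d{q-1}\le d^{q-1},\qquad N\le(d+1)^{q-1}\le d^{2q-2},\qquad\operatorname{osc}(S)\le d.$$
Thus $\kappa\binom d{q-1}(N-1)^2\operatorname{osc}(S)^2\le d^{12q}$, and Lemma 1 proves the theorem. □

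### D.2 Proof of Lemma 2

An orbit is a vector $n$ of color counts $n_1\ge\dots\ge n_q\ge0$ with sum $d$. Put
$$\Psi(n)=\sum_a\varphi(n_a),\qquad\varphi(u)=\frac{bu^2}d-u\log u,\qquad\varphi(0)=0.$$
The orbit's size is $d!/\prod_an_a!$ times an integer between $1$ and $q!$. Also, $1\le j!/(j/e)^j\le ed$ for $0\le j\le d$. Consequently,
$$\mu_b(n)\propto\eta(n)\,e^{\Psi(n)},\qquad(ed)^{-q}\le\eta(n)\le q!.$$
It therefore suffices to join each $n$ to a common root while keeping $\Psi\ge\Psi(n)-q\log(ed)$.

**Balancing the smaller colors.** The derivative $\varphi'(u)=2bu/d-\log u-1$ is convex, and hence so is $D(u):=\varphi(u+1)-\varphi(u)$ on $[0,\infty)$. If $n_2\ge n_q+2$, then $n_2-1$ lies between $n_q$ and $n_1$, so
$$D(n_2-1)\le\max\{D(n_1),D(n_q)\}.$$
We can thus recolor one site from color $2$ to color $1$ or $q$ without lowering $\Psi$. Sort the counts and repeat. Each move either raises $n_1$, or preserves $n_1$ and lowers $\sum_an_a^2$. The procedure therefore stops, with $n_2\le n_q+1$.

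**Reaching the diagonal.** Set $j=n_q$. From each color $a\ge2$ with $n_a=j+1$, move one site to color $1$. There are fewer than $q$ such moves. Each raises $\sum_an_a^2$, and raises $\sum_an_a\log n_a$ by at most $\log(ed)$. So $\Psi$ loses at most $q\log(ed)$ on the way to
$$n^{(j)}=\big(d-(q-1)j,\ j,\dots,j\big).$$

**Following the diagonal.** For real $j\in(0,d/q]$, put $z=1-qj/d$. Then
$$\frac{\partial}{\partial j}\Psi(n^{(j)})=(q-1)\,h(z),\qquad h(z)=\log\frac{1+(q-1)z}{1-z}-2bz.$$
We have $h(0)=0$ and $h'(0)=q-2b\le0$, and
$$h'(z)=\frac{q-1}{1+(q-1)z}+\frac1{1-z}-2b$$
is convex. Thus, as $z$ increases, $h$ stays positive once it becomes positive. It follows that $j\mapsto\Psi(n^{(j)})$ is unimodal on $[0,d/q]$.

Take as root $n^{(j_*)}$, where $j_*$ maximizes this function over the integers in $[0,d/q]$. Consecutive diagonal orbits differ by recoloring $q-1$ sites, so they are adjacent. Walking from $j$ to $j_*$ keeps $\Psi\ge\Psi(n^{(j)})$, which completes the path. □
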